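# Stochastic Interpolant Bridges in Hilbert Spaces: A Proof by Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yu (2025) states that the bridge SDE of a Hilbert space stochastic interpolant has the same one-time laws as the interpolant. It assumes uniqueness in law and a dense range condition, and is proved through an infinite-dimensional Fokker–Planck equation. We give a direct proof that needs no Fokker–Planck equation, stochastic calculus, eigenbasis expansion or dense range condition. The only Gaussian computation is that independent covariances add. The proof also gives weak existence and equality of the laws at every time, and it covers the conditional bridge as a special case.

# Chapter 1. Introduction

## 1.1 Motivation and Overview

A stochastic interpolant (Albergo et al., 2023) joins two distributions by an explicit random path. It is useful for sampling because an associated SDE has the same law as this path at each time. Yu (2025, Theorems 3 and 4) extends this fact to Hilbert spaces. That proof shows that both families of laws solve one Fokker–Planck equation. A dense range condition, whose verification is left open, then forces the two solutions to agree.

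The theorem already assumes that the SDE is unique in law, so it is enough to exhibit one solution with the right marginals. We build one as follows. Over a short time step, we follow the interpolant, shrink its Gaussian term, and restore the lost variance with a Wiener increment. We then redraw the hidden variables from their conditional law given the current position, and repeat. Neither operation disturbs the marginals. As the step shrinks, the redrawn velocities average to their conditional mean, which is the drift of the SDE.

## 1.2 Contributions

1. We prove the marginal bridge theorem from a variance identity and textbook probability, without the dense range condition.
2. We obtain the conditional bridge theorem by changing the coupling, so the argument need not be repeated.
3. We show that the same identity reduces the original Fokker–Planck argument to a few lines, should one wish to keep the dense range condition.

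## 1.3 Outline

**Chapter 2** recalls the theorem, lists the standard facts we use, and credits earlier work. **Chapter 3** states the results and sketches the arguments. **Appendix A** contains the complete proofs.

# Chapter 2. Background and Preliminaries

## 2.1 Stochastic Interpolants in Hilbert Spaces

Fix a real separable Hilbert space $H$, a trace-class covariance operator $C$ on $H$, and a probability measure $\mu$ on $H\times H$ with marginals $\mu_0,\mu_1$. Fix also $\varepsilon\ge0$ and $\bar t\in(0,1]$, and put $\sigma=\sqrt{2\varepsilon}$.

**Definition 1.** Let $w=(\xi_0,\xi_1,z)$ have law $\mu\otimes\mathrm N(0,C)$. The *stochastic interpolant* is
$$x_t=I_t+\gamma(t)z,\qquad I_t=\alpha(t)\xi_0+\beta(t)\xi_1 .$$
Here $\alpha,\beta\in C^1[0,1]$, with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$. The function $\gamma\in C[0,1]\cap C^1(0,1)$ vanishes at $0$ and $1$ and is positive in between. We write $\mu_t$ for the law of $x_t$.

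For $0<t<1$ put
$$c(t)=\dot\gamma(t)-\frac{\varepsilon}{\gamma(t)},\qquad v_t=\dot I_t+c(t)z .$$
The *drift* is any Borel map $f$ such that, for almost every $t$,
$$f(t,x_t)=\mathbb E[v_t\mid x_t]\quad\text{a.s.}\tag{2.1}$$
This definition presupposes that $\dot I_t$ is integrable for $0<t<1$, and we assume no other moment of the data. The vectors $(\dot\alpha(t),\dot\beta(t))$ form a bounded subset of $\mathbb R^2$, so they are combinations, with bounded coefficients, of at most two of them. Hence
$$R:=\|z\|+\sup_t\|\dot I_t\|\quad\text{is integrable.}$$
We regard $x_t$, $v_t$ and $R$ as functions of $w$.

The *marginal bridge SDE* (MB-SDE) is
$$X_t=X_0+\int_0^tf(s,X_s)\,\mathrm ds+\sigma W_t,\qquad X_0\sim\mu_0 .\tag{2.2}$$
A *solution* is a weak solution. That is, on some filtered probability space, $W$ is a $C$-Wiener process, $X$ is continuous and adapted, and (2.2) holds with an almost surely convergent Bochner integral.

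## 2.2 The Bridge Theorem

Let $E$ be the span of the real and imaginary parts of the functions $\phi(t)e^{i\langle x,h(t)\rangle}$, with $\phi\in C^1[0,\bar t]$ and $h\in C^1([0,\bar t];H)$. Let
$$\mathscr Lu=D_tu+\langle f,D_xu\rangle+\varepsilon\operatorname{Tr}(CD_x^2u).$$
Theorem 3 of Yu (2025) has two hypotheses.

- **(H1)** The MB-SDE has a solution on $[0,\bar t]$, unique in law. Its marginals are denoted by $\rho_t$.
- **(H2)** $\mathscr LE$ is a dense subspace of $L^1(\nu)$, where $\nu=\frac12(\rho_t+\mu_t)\,\mathrm dt$ on $[0,\bar t]\times H$.

Its conclusion is that $\rho_t=\mu_t$ for almost every $t\in[0,\bar t]$.

For (H2), Yu adopts the framework of Bogachev et al. (2010). That framework has two standing conventions, given at their equations (1.3) and (1.6), which the dissertation does not repeat.

- **(T)** The test functions satisfy $\phi(\bar t)=0$.
- **(I)** The drift is integrable: $\int_0^{\bar t}\mathbb E\|f(t,x_t)\|\,\mathrm dt<\infty$.

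Yu's proof uses (T), since its equation (A.5) omits the boundary term $\int u(\bar t,\cdot)\,\mathrm d(\rho_{\bar t}-\mu_{\bar t})$. Our main proof uses (I), and only at the endpoints of the time interval. Section 3.4 shows that the theorem also holds with (T) alone, so no generality is lost.

Since $\mathbb E\|f(t,x_t)\|\le(1+|c(t)|)\,\mathbb ER$, condition (I) holds whenever $c$ is integrable. This includes $\gamma(t)=\sqrt{bt(1-t)}$ for every $b>0$, $\varepsilon\ge0$ and $\bar t\le1$.

## 2.3 Mathematical Preliminaries

We use three standard facts. For the first two, see Kallenberg (2002, Chapters 6 and 16).

**Conditioning.** Regular conditional laws exist on Polish spaces. A draw from a probability kernel can be realised measurably from an independent uniform variable.

**Compactness.** Give $C((0,1);H)$ the topology of locally uniform convergence. Random elements $X^n$ of this space are tight if $(X^n_t)_n$ is tight for each $t$ and, for every $[a,b]\subset(0,1)$ and $\eta>0$,
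$$\lim_{\lambda\downarrow0}\limsup_n\mathbb P\Big(\sup_{s,t\in[a,b],\,|t-s|\le\lambda}\|X^n_t-X^n_s\|>\eta\Big)=0 .$$
A tight sequence has a subsequence converging in law. If $Z^n\to Z$ in law and $\Phi\ge0$ is continuous, then $\mathbb E\Phi(Z)\le\liminf_n\mathbb E\Phi(Z^n)$.

**Approximation.** For a finite Borel measure $m$ on a Polish space, bounded Lipschitz $H$-valued maps are dense in $L^1(m;H)$.

## 2.4 Related Works

**Fokker–Planck proofs.** Yu (2025) combines the Fokker–Planck equation of the SDE, Gaussian integration by parts in an eigenbasis of $C$, and the duality argument of Bogachev et al. (2010, Theorem 2.1). The later version by Yu et al. (2026, Theorem 1) assumes uniqueness for the Fokker–Planck equation outright.

**Superposition principles.** A known way to avoid such assumptions is to lift a Fokker–Planck solution to a martingale solution. Trevisan (2016) does this in $\mathbb R^d$, extending work of Ambrosio and Figalli, and Trevisan (2014, Section 7.1) treats $\mathbb R^\infty$. Dieckmann (2020) gives a restricted Hilbert space version. Zhang and Scott (2025) use superposition for deterministic flows in Hilbert space. In our setting this route requires the Fokker–Planck computation, the superposition theorem, and a passage back to an $H$-valued SDE. We use none of these, but we borrow from such proofs the device of approximating the drift by a continuous map.

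**Mimicking theorems.** The closest argument is that of Brunick and Shreve (2013), who extend the theorem of Gyöngy (1986) for finite-dimensional Itô processes. Forgetting the past at randomised times, averaging by a martingale estimate, and taking a weak limit are all ideas from their proof. Their generality requires a theory of concatenated measures and semimartingale characteristics.

**Discrete samplers.** Splitting Gaussian noise into a retained part and a fresh part is the device behind the DDIM samplers of Song et al. (2021). Shaul et al. (2025) resample the velocity of a linear interpolant from its posterior, and recover the flow matching velocity in $\mathbb R^d$ without a continuity equation.

Our contribution is to combine the splitting with the resampling. The splitting makes the noise of every approximation exactly $\sigma W$, so only the drift has to be identified. One estimate does this in any dimension.

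# Chapter 3. Construction of the Bridges

## 3.1 Framework

For $0<s\le t<1$ with $4\varepsilon(t-s)\le\gamma(t)^2$, define the following function of $w$:
$$y_{s,t}=I_t+\sqrt{\gamma(t)^2-2\varepsilon(t-s)}\;z .$$

**Lemma 2.** *For such $s$ and $t$:*

1. *If $W_t-W_s$ is a $C$-Wiener increment independent of $w$, then $y_{s,t}+\sigma(W_t-W_s)$ has law $\mu_t$.*
2. *We have $y_{s,s}=x_s$. The derivative $\partial_ty_{s,t}$ is continuous in $(s,t)$, equals $v_s$ at $t=s$, and has norm at most $(1+\sqrt2\,|c(t)|)R$.*

*Proof.* The independent Gaussian terms have covariances $(\gamma(t)^2-2\varepsilon(t-s))C$ and $2\varepsilon(t-s)C$, which add to $\gamma(t)^2C$. Both are independent of $I_t$, giving part 1. Part 2 is read off from
$$\partial_ty_{s,t}=\dot I_t+\frac{\gamma(t)}{\sqrt{\gamma(t)^2-2\varepsilon(t-s)}}\,c(t)z .\qquad\blacksquare$$

The term $-\varepsilon/\gamma$ in the drift is thus the rate at which the old noise must shrink to make room for the new.

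## 3.2 Marginal Bridge

**Theorem 3.** *Under (I), the MB-SDE has a solution on $[0,\bar t]$ with $X_t\sim\mu_t$ for every $t$. Consequently, if (H1) holds, then $\rho_t=\mu_t$ for every $t\in[0,\bar t]$.*

*Proof (sketch).* Apply Lemma 2 on each cell of a fine grid, redrawing $w$ at the grid points. The resulting processes have the exact marginals and uniformly integrable drifts, so they are tight. At the grid points, their velocities differ from $f$ by martingale differences, which average to zero. Any limit therefore solves the SDE. Section A.1 gives the details. ∎

## 3.3 Conditional Bridge

Let $f(t,x_0,x)$ be a Borel version of $\mathbb E[v_t\mid\xi_0=x_0,\ x_t=x]$, and let $\mu_{t|0}(\cdot,x_0)$ be the law of $x_t$ given $\xi_0=x_0$. The *conditional bridge SDE* (CB-SDE) is (2.2) with drift $f(t,x_0,\cdot)$ and $X_0=x_0$.

**Theorem 4.** *For $\mu_0$-almost every $x_0$, the CB-SDE is the MB-SDE of the coupling $\delta_{x_0}\otimes\mu_{1|0}(\cdot,x_0)$. Hence, if (I) and (H1) hold for this coupling, its solution has law $\mu_{t|0}(\cdot,x_0)$ at every $t\in[0,\bar t]$.*

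*Proof (sketch).* Conditioning on $\xi_0$ changes the coupling and leaves $z$ alone. Section A.2 checks the null sets. ∎

## 3.4 The Dense Range Condition

Theorems 3 and 4 contain Yu's two theorems in the framework of Bogachev et al. They do not depend on this section, which records what happens when (I) is dropped. First, with the test functions that Yu's proof requires, Lemma 2 gives the conclusion directly.

**Proposition 5.** *Let $\rho_t$ be the marginals of any solution of the MB-SDE on $[0,\bar t]$. If (H2) holds with convention (T), then $\rho_t=\mu_t$ for every $t\in[0,\bar t]$.*

*Proof (sketch).* Differentiating Lemma 2 at $t=s$ gives the Fokker–Planck equation, and the duality argument of Bogachev et al. applies. See Section A.3. ∎

If (T) is dropped as well, (H2) still makes each $\langle f,h\rangle$ integrable, and the SDE can be read in the matching sense. A *scalar solution* is a measurable adapted $H$-valued process with $X_0\sim\mu_0$ that satisfies (2.2) after pairing with each $h\in H$, the resulting integrals being almost surely absolutely convergent.

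**Proposition 6.** *If $\mathscr LE\subset L^1(\mu_t\,\mathrm dt)$, with no terminal condition on $E$, then there is a scalar solution with marginals $\mu_t$. Hence, if (H1) holds for scalar solutions, then $\rho_t=\mu_t$ for every $t\in[0,\bar t]$.*

*Proof (sketch).* Only the endpoint step of Theorem 3 changes. See Section A.4. ∎

Both propositions pass to the conditional bridge by the first assertion of Theorem 4. We make no claim if both conventions are dropped while uniqueness is assumed only among Bochner solutions. The original proof, which needs (T), does not cover that reading either.

# References

Albergo, M. S., Boffi, N. M., and Vanden-Eijnden, E. (2023). Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.

Bogachev, V., Da Prato, G., and Röckner, M. (2010). Uniqueness for solutions of Fokker–Planck equations on infinite dimensional spaces. arXiv:1003.4117.

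Brunick, G. and Shreve, S. (2013). Mimicking an Itô process by a solution of a stochastic differential equation. *Annals of Applied Probability*, 23(4):1584–1628.

Dieckmann, M. (2020). A restricted superposition principle for (non-)linear Fokker–Planck–Kolmogorov equations on Hilbert spaces. arXiv:2008.02390.

Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields*, 71:501–516.

Kallenberg, O. (2002). *Foundations of Modern Probability*, second edition. Springer.

Shaul, N., Singer, U., Gat, I., and Lipman, Y. (2025). Transition matching: Scalable and flexible generative modeling. arXiv:2506.23589.

Song, J., Meng, C., and Ermon, S. (2021). Denoising diffusion implicit models. *ICLR*. arXiv:2010.02502.

Trevisan, D. (2014). *Well-posedness of Diffusion Processes in Metric Measure Spaces*. PhD thesis, Scuola Normale Superiore.

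Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electronic Journal of Probability*, 21(22):1–41.

Yu, J. B. (2025). *Stochastic Interpolants in Hilbert Spaces*. MPhil dissertation (draft), University of Cambridge.

Yu, J. B., OuYang, R., Horwood, J., and Hernández-Lobato, J. M. (2026). Stochastic interpolants in Hilbert spaces. arXiv:2602.01988.

Zhang, J. and Scott, C. (2025). Flow straight and fast in Hilbert space: Functional rectified flow. arXiv:2509.10384.

# Appendix A. Mathematical Proofs

## A.1 Proof of Theorem 3

**Theorem 3.** *Under (I), the MB-SDE has a solution on $[0,\bar t]$ with $X_t\sim\mu_t$ for every $t$. Consequently, if (H1) holds, then $\rho_t=\mu_t$ for every $t\in[0,\bar t]$.*

*Proof.* Write $r(M)=\mathbb E[R\,\mathbf 1_{\{R>M\}}]$, which tends to $0$ as $M\to\infty$.

Let $\kappa(t,x;\cdot)$ be a regular conditional law of $w$ given $(U,x_U)=(t,x)$, where $U$ is uniform on $(0,1)$ and independent of $w$. For $t$ outside a Lebesgue-null set $\mathcal N$, the kernel $\kappa(t,\cdot\,;\cdot)$ is a conditional law of $w$ given $x_t$, and (2.1) holds.

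**Step 1: A process with the exact marginals.** For $n\ge3$, choose $0<\delta<\frac1{2n}$ with $4\varepsilon\delta\le\gamma^2$ on $[\frac1{2n},1-\frac1n]$. Take a $C$-Wiener process $W$ and an independent $\theta$, uniform on $(0,1)$. The grid
$$t_k=\tfrac1n+(k-\theta)\delta,\qquad k\ge0,$$
almost surely avoids $\mathcal N$.

Draw $X^n_{t_0}$ from $\mu_{t_0}$. For $k=0,1,\dots$, draw $w_k$ from $\kappa(t_k,X^n_{t_k};\cdot)$ and set
$$X^n_t=y_{t_k,t}(w_k)+\sigma(W_t-W_{t_k}),\qquad t_k<t\le t_{k+1},$$
stopping at time $1-\frac1n$. Each draw uses a fresh uniform variable independent of $(\theta,W)$. Hold $X^n$ constant before $t_0$ and after $1-\frac1n$.

Condition on $\theta$. If $X^n_{t_k}\sim\mu_{t_k}$, then $(X^n_{t_k},w_k)$ has the law of $(x_{t_k},w)$. In particular $X^n_{t_k}=x_{t_k}(w_k)$, so the path does not jump at $t_k$. Also, $w_k$ is independent of the increments of $W$ after $t_k$, so Lemma 2 gives $X^n_t\sim\mu_t$ throughout the next cell. By induction, $X^n$ is continuous and, given $\theta$,
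$$w_k\sim w\ \text{ for each }k,\qquad X^n_t\sim\mu_t\ \text{ for }t_0\le t\le1-\tfrac1n .\tag{A.1}$$

**Step 2: Compactness.** Fix $0<a<b<1$ and consider $n$ with $[a,b]\subset[\frac1n,1-\frac1n]$. Put
$$J=[a/2,b],\qquad K=1+\sqrt2\max_J|c|,\qquad A^n=X^n-\sigma W .$$
On the part of the $k$th cell inside $[a,b]$, Lemma 2 gives $\|\dot A^n_t\|\le KR(w_k)$. Splitting according to whether $R(w_k)\le M$ and using (A.1),
$$\mathbb E\sup_{s,t\in[a,b],\,|t-s|\le\lambda}\|A^n_t-A^n_s\|\le K\big(M\lambda+r(M)\big).$$
The right side is small if we first take $M$ large and then $\lambda$ small. Since $W$ is continuous and $X^n_t\sim\mu_t$ for all large $n$, the pairs $(X^n,W)$ are tight in $C((0,1);H)\times C([0,1];H)$.

Let $(X,W)$ be a subsequential limit in law. Then $X_t\sim\mu_t$ for all $t\in(0,1)$. The increments of $W$ after any time $s$ are independent of the path of $(X^n,W)$ up to $s$, and independence is preserved by limits in law. So $W$ is a $C$-Wiener process for the filtration generated by $(X,W)$.

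**Step 3: The drift.** Keep $a,b,J,K$ as above. Let $F:J\times H\to H$ be bounded and Lipschitz, and put $e(t)=\mathbb E\|(f-F)(t,x_t)\|$. Write $V_k=v_{t_k}(w_k)$. For $t\in[a,b]$, let $k$ be the index of the cell containing $t$, so that $t_k\in J$. Then
$$
\begin{aligned}
\dot A^n_t-F(t,X^n_t)={}&\big[\dot A^n_t-V_k\big]+\big[F(t_k,X^n_{t_k})-F(t,X^n_t)\big]\\
&+\big[V_k-f(t_k,X^n_{t_k})\big]+(f-F)(t_k,X^n_{t_k}).
\end{aligned}
$$
We integrate each term over $[a,b]$ and bound the expected norm as $n\to\infty$.

*The first two terms contribute $o(1)$.* By (A.1), the first has expected norm at most
$$\mathbb E\sup_{t-\delta\le s\le t}\|\partial_ty_{s,t}-v_s\| .$$
By Lemma 2, the supremum tends to $0$ and is at most $2KR$, so dominated convergence applies. For the second term, $F$ is Lipschitz and
$$\mathbb E\|X^n_t-X^n_{t_k}\|\le K\delta\,\mathbb ER+\sigma\sqrt{\delta\operatorname{Tr}C}.$$

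*The third term contributes $o(1)$.* Condition on $\theta$, and let $\mathcal G_k$ be generated by $X^n_{t_0}$, by $w_0,\dots,w_{k-1}$, and by $W$ up to time $t_k$. Then $V_k$ is $\mathcal G_{k+1}$-measurable. The choice of $w_k$ and (2.1) give
$$\mathbb E[V_k\mid\mathcal G_k]=f(t_k,X^n_{t_k}).$$
The integral is therefore $\sum_k\ell_k(V_k-\mathbb E[V_k\mid\mathcal G_k])$, where $\ell_k$ is the length of $[t_k,t_{k+1}]\cap[a,b]$. Note that $\sum\ell_k\le1$ and $\sum\ell_k^2\le\delta$.

Split $V_k$ according to whether $R(w_k)\le M$. The parts with $R(w_k)\le M$ have norm at most $KM$, and are orthogonal in $L^2$ once their conditional means are subtracted. The other parts have expected norm at most $Kr(M)$. Hence, uniformly in $\theta$,
$$\mathbb E\Big\|\sum_k\ell_k\big(V_k-\mathbb E[V_k\mid\mathcal G_k]\big)\Big\|\le KM\sqrt\delta+2Kr(M).$$
Taking $M=\delta^{-1/4}$ makes this tend to $0$.

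*The fourth term contributes at most $\int_Je$.* Because of the random shift, the grid point preceding $t$ is uniform on $(t-\delta,t)$. By (A.1), the contribution is at most
$$\int_a^b\frac1\delta\int_{t-\delta}^te(s)\,\mathrm ds\,\mathrm dt\le\int_Je(s)\,\mathrm ds .$$

Combining the four bounds and passing to the limit gives
$$\mathbb E\Big\|X_b-X_a-\sigma(W_b-W_a)-\int_a^bF(t,X_t)\,\mathrm dt\Big\|\le\int_Je,$$
since the norm is a nonnegative continuous function of the paths $(X,W)$. As $X_t\sim\mu_t$, replacing $F$ by $f$ on the left costs at most another $\int_Je$.

On $J$ we have $\mathbb E\|f(t,x_t)\|\le K\,\mathbb ER$, so $F$ can be chosen to make $\int_Je$ arbitrarily small. Thus, almost surely,
$$X_b=X_a+\int_a^bf(t,X_t)\,\mathrm dt+\sigma(W_b-W_a).\tag{A.2}$$
This holds simultaneously for all rational $0<a<b<1$, and then for all $0<a<b<1$ by continuity.

**Step 4: The endpoints.** By (I) and $X_t\sim\mu_t$, the integral $\int_0^{\bar t}\|f(t,X_t)\|\,\mathrm dt$ is almost surely finite. So (A.2) extends $X$ continuously to $[0,\bar t]$, and the extension satisfies (2.2). The endpoint laws are $\mu_0$ and $\mu_{\bar t}$ because $x_t$ is continuous in $t$. The limit $X_0$ is independent of the increments of $W$ after each $s>0$, and hence of $W$.

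We have constructed a solution with marginals $\mu_t$. Under (H1), every solution has the same law as this one. ∎

## A.2 Proof of Theorem 4

**Theorem 4.** *For $\mu_0$-almost every $x_0$, the CB-SDE is the MB-SDE of the coupling $\delta_{x_0}\otimes\mu_{1|0}(\cdot,x_0)$. Hence, if (I) and (H1) hold for this coupling, its solution has law $\mu_{t|0}(\cdot,x_0)$ at every $t\in[0,\bar t]$.*

*Proof.* Given $\xi_0=x_0$, the variable $w$ has law $\delta_{x_0}\otimes\mu_{1|0}(\cdot,x_0)\otimes\mathrm N(0,C)$. Denote the corresponding expectation by $\mathbb E^{x_0}$. The interpolant then has marginals $\mu_{t|0}(\cdot,x_0)$, and $\mathbb E^{x_0}R<\infty$ for almost every $x_0$.

By the definition of the conditional drift, for almost every $(t,x_0)$,
$$\mathbb E^{x_0}\big[(v_t-f(t,x_0,x_t))\,\mathbf 1_B(x_t)\big]=0$$
for all $B$ in a countable algebra generating the Borel sets of $H$. By Fubini's theorem, for almost every $x_0$ the map $f(\cdot,x_0,\cdot)$ satisfies (2.1) for the conditioned coupling. This proves the first assertion, and Theorem 3 gives the second. ∎

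## A.3 Proof of Proposition 5

**Proposition 5.** *Let $\rho_t$ be the marginals of any solution of the MB-SDE on $[0,\bar t]$. If (H2) holds with convention (T), then $\rho_t=\mu_t$ for every $t\in[0,\bar t]$.*

*Proof.* For $h\in H$, $s\in(0,1)$ and $t\ge s$ close to $s$, Lemma 2 gives
$$\mathbb Ee^{i\langle x_t,h\rangle}=e^{-\varepsilon(t-s)\langle Ch,h\rangle}\,\mathbb Ee^{i\langle y_{s,t},h\rangle}.$$
Take the right derivative at $t=s$, with domination by a multiple of $R$:
$$\mathbb E\big[i\langle\dot x_s,h\rangle e^{i\langle x_s,h\rangle}\big]=\mathbb E\big[\big(i\langle v_s,h\rangle-\varepsilon\langle Ch,h\rangle\big)e^{i\langle x_s,h\rangle}\big].$$
By (2.1) we may replace $v_s$ by $f(s,x_s)$ for almost every $s$. Taking $h=h(s)$ shows that $\frac{\mathrm d}{\mathrm ds}u(s,x_s)-\mathscr Lu(s,x_s)$ has mean zero for every $u\in E$. The expected modulus of this difference is locally bounded in $s$.

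Integrate over $[a,b]\subset(0,\bar t)$ and let $a\downarrow0$, $b\uparrow\bar t$. Since $\mathscr Lu\in L^1(\nu)$ and $u(\bar t,\cdot)=0$,
$$\int_0^{\bar t}\!\!\int\mathscr Lu\,\mathrm d\mu_s\,\mathrm ds=-\int u(0,\cdot)\,\mathrm d\mu_0 .$$
Itô's formula gives the same identity for $\rho_s$; the stochastic integral has mean zero because $D_xu$ is bounded.

We finish as in Bogachev et al. (2010). The density of $(\rho_s-\mu_s)\,\mathrm ds$ with respect to $\nu$ is bounded by $2$ and annihilates the dense subspace $\mathscr LE$, so it vanishes. Both families of laws are weakly continuous in time, so they agree at every time. ∎

## A.4 Proof of Proposition 6

**Proposition 6.** *If $\mathscr LE\subset L^1(\mu_t\,\mathrm dt)$, with no terminal condition on $E$, then there is a scalar solution with marginals $\mu_t$. Hence, if (H1) holds for scalar solutions, then $\rho_t=\mu_t$ for every $t\in[0,\bar t]$.*

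*Proof.* Steps 1–3 of Section A.1 do not use (I). Let $X$ be the process they produce. Since $|\langle f,h\rangle|\le|\mathscr Le^{i\langle\cdot,h\rangle}|$, we have
$$\mathbb E\int_0^{\bar t}|\langle f(t,X_t),h\rangle|\,\mathrm dt<\infty\qquad\text{for each }h\in H.$$
By (A.2), each $\langle X_t,h\rangle$ therefore converges almost surely as $t\downarrow0$.

For finite-rank orthogonal projections $P_N$ increasing to the identity,
$$\lim_{t\downarrow0}\mathbb E\big[1\wedge\|X_t-P_NX_t\|\big]=\mathbb E\big[1\wedge\|\xi_0-P_N\xi_0\|\big]\longrightarrow0\qquad(N\to\infty).$$
So $X_t$ is Cauchy in probability in $H$ as $t\downarrow0$. Its limit $X_0$ has law $\mu_0$ and is independent of $W$. If $\bar t=1$, the same argument defines $X_1\sim\mu_1$. Pairing (A.2) with $h$ and passing to the endpoints gives a scalar solution with marginals $\mu_t$, and uniqueness in law gives the last assertion. ∎
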